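# Robust Control of Positive Systems with Nonnegative Uncertainty Blocks: An Exact Convex Test or NP-Hardness

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We classify the uncertainty descriptions for which positivity makes robustness analysis tractable. The uncertainty consists of any number of independent constant blocks, each ranging over a member of a fixed finite library of compact sets of nonnegative matrices. If the support functions of these sets satisfy Hölder's inequality with a common exponent p, then the structured singular value μ of every stable positive system equals a diagonally scaled ℓₚ bound, which is jointly convex in the scalings and in diagonal control parameters. For rational semialgebraic sets, μ then has a fully polynomial approximation scheme. For every other library, μ is NP-hard to approximate within some constant factor, and the worst-case H∞ norm within any constant factor. The hard cases include full blocks repeated twice, correlated drug efficacies, and mixtures of two different induced norms.**

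## I. Introduction

Computing the structured singular value μ is NP-hard in general [1], but positive systems offer several exceptions. The scaled upper bound is exact for blocks bounded in the spectral norm [2]. Linear programs treat uncertainty bounded in $\mathcal L_1$ or $\mathcal L_\infty$ gain [3], [4]. The spectral radius can be maximized efficiently over nonnegative matrices with independent rows or independent columns [5], [6], and the underlying order property extends to a larger class [7].

Colombino, Dhingra, Jovanović and Smith [8] turned the first of these results into a design method. They showed that the scaled bound is jointly convex in the logarithms of the scalings and in parameters, such as drug doses, that enter the diagonal of the dynamics. Other objectives and parametrizations are treated in [9], [10]. Each of the robustness results assumes a particular shape of uncertainty. Stability of general matrix polytopes is NP-hard [11], and repeated full blocks are usually handled through bounds [12]. To our knowledge, no criterion has been available for deciding whether positivity helps with a given uncertainty set.

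In this paper we give such a criterion for every finite library of compact sets of nonnegative matrices. Either one inequality holds for each set, with the same exponent, and the method of [8] extends without conservatism, or the analysis problem is NP-hard. Thus, unless P = NP, scaled small-gain tests account for all tractable libraries.

The form of the statement is inspired by the dichotomy for finite-valued constraint problems [13], whose proof we do not use. Our argument draws on the entropy formula for the Perron root [14], the link between nonconcave entropy and phase coexistence [15], and the idea of Pomatto, Strack and Tamuz [16] that independent noise turns a comparison of variances into a comparison in convex order.

### Notation

Inequalities between matrices, and powers and logarithms of vectors, are entrywise. The entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $e_i$ is a coordinate vector. We write $\rho$ for the spectral radius, $\|\cdot\|_p$ for the $\ell_p$ norm and its induced norm, and $e^{\alpha}$ for $\mathrm{diag}(e^{\alpha_i})$. Throughout, $1/p+1/q=1$. For nonnegative vectors, $v\oplus_p v':=(v^p+v'^p)^{1/p}$, and $\oplus_\infty$ is the entrywise maximum.

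## II. Problem setup and motivating example

### A. Drug therapy with an uncertain model

The HIV treatment model of [8], with constant uncertainty, is

$$\dot x=\big(A(u)+B_2\Delta C_2\big)x+B_1d,\qquad z=C_1x,\qquad A(u):=A-\sum_k u_kD_k. \tag{1}$$

The state lists the mutant populations, and the doses $u$ lie in a convex set $\mathcal U$. The matrix $A$ is Metzler, each $D_k$ is diagonal, and $B_i,C_i\ge0$.

In [8], each block of $\Delta$ ranges independently over a spectral-norm ball. Other descriptions are equally natural. Two rates estimated in one experiment may lie in a confidence ellipse, and the same unknown mutation matrix may act in two compartments. We ask which such descriptions can be handled efficiently.

### B. Libraries of uncertainty blocks

A *type* is a nonempty compact set $\mathcal K$ of nonnegative matrices of one size. It need not be convex, and its matrices need not be square. We assume that no row or column vanishes on all of $\mathcal K$, since it could be deleted. A *library* is a finite set of types.

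*Assumption 1:* The uncertainty ranges over a *structure*

$$\mathbf\Delta=\{\mathrm{diag}(\Delta_1,\dots,\Delta_N):\Delta_k\in\mathcal K_k\},$$

where $N$ is arbitrary and each $\mathcal K_k$ belongs to a fixed library.

All dependence between uncertain entries, including repetition of a block, is encoded inside the types. For a nonnegative matrix $M$ of compatible size, define

$$\mu(M):=\max_{\Delta\in\mathbf\Delta}\rho(M\Delta).$$

For the nonnegative parts of spectral-norm unit balls, this is the structured singular value used in [8]. By standard M-matrix theory [17], system (1) is stable for all $\Delta\in\mathbf\Delta$ if and only if $A(u)$ is Hurwitz and $\mu(M(u))<1$, where $M(u):=-C_2A(u)^{-1}B_2\ge0$. Every $M\ge0$ occurs, with $A(u)=-I$, $B_2=M$ and $C_2=I$.

*Problem 1:* Determine the libraries for which $\mu$ can be evaluated efficiently, and for them give an exact convex formulation of the minimization of $\mu(M(u))$ over stabilizing $u\in\mathcal U$.

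In complexity statements the library is fixed. The input consists of the list $\mathcal K_1,\dots,\mathcal K_N$ and rational plant data.

## III. Preliminaries

### A. Scaled upper bounds

For $p\in[1,\infty]$, let

$$J_p(M,\alpha,\beta):=\|e^{\beta}Me^{-\alpha}\|_p\,\max_{\Delta\in\mathbf\Delta}\|e^{\alpha}\Delta e^{-\beta}\|_p,\qquad \bar\mu_p(M):=\inf_{\alpha,\beta}J_p(M,\alpha,\beta). \tag{2}$$

Submultiplicativity gives $\rho(M\Delta)\le\bar\mu_p(M)$ for every $\Delta$ in the convex hull of $\mathbf\Delta$. In particular $\mu\le\bar\mu_p$. The norm of a block diagonal matrix is the largest norm of its blocks, so (2) involves only one block at a time.

### B. Hölder's inequality for a set of matrices

For $\lambda,v\ge0$, let $h(\lambda,v):=\max_{\Delta\in\mathcal K}\lambda^T\Delta v$.

*Definition 1:* The type $\mathcal K$ is *$p$-Hölder* if, for all nonnegative vectors,

$$h(\lambda,v)+h(\lambda',v')\le h(\lambda\oplus_q\lambda',\,v\oplus_p v'). \tag{3}$$

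For a single matrix, (3) follows from the usual Hölder inequality. We use the following observations.

- For $1<p<\infty$, (3) says that $H(s,t):=h(s^{1/q},t^{1/p})$ is superadditive. Since $H$ is homogeneous of degree one, this means that $H$ is concave.
- The function $h$ is subadditive in $\lambda$ and nondecreasing in $v$. For $p=\infty$, (3) therefore says that $h$ is additive in $\lambda$. Equivalently, each set $\mathcal Kv$ has a greatest element.
- Transposing a type exchanges $p$ and $q$.
- A structure of $p$-Hölder types is $p$-Hölder, because its function $h$ is the sum of those of its blocks.

### C. Entropy and the spectral radius

A *flow* is a pair $(r,c)$ of probability vectors, indexed by the rows and the columns of $\Delta$. Put $\ell(r):=\sum_i r_i\log r_i$ and

$$\Phi_\Delta(r,c):=\max\Big\{\sum_{i,j}P_{ij}\log\frac{\Delta_{ij}}{P_{ij}}:\ P\ge0,\ P\mathbf 1=r,\ P^T\mathbf 1=c\Big\}.$$

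Terms with $P_{ij}=0$ are zero, and the value $-\infty$ is allowed. For a type or a structure, let $\Phi_{\mathcal K}:=\max_{\Delta\in\mathcal K}\Phi_\Delta$. This function is upper semicontinuous, by compactness and the lower semicontinuity of the relative entropy $\mathrm{KL}$. Gibbs' inequality gives, for $\lambda,v>0$,

$$\log h(\lambda,v)=\max_{(r,c)}\big[\Phi_{\mathcal K}(r,c)+r^T\log\lambda+c^T\log v\big]. \tag{4}$$

Let $M>0$ and $\Delta\ne0$. Each row of $\Delta M$ is zero or positive, so $\rho:=\rho(M\Delta)$ is a positive simple eigenvalue. There are $v,\lambda>0$, each unique up to scale, with

$$y=\Delta v,\qquad My=\rho v,\qquad \eta=\Delta^T\lambda,\qquad M^T\eta=\rho\lambda. \tag{5}$$

With the normalization $\lambda^Ty=1$, we call $(\lambda\circ y,\eta\circ v)$ the *Perron flow* of $\Delta$. We need the following version of the classical variational formula [14].

*Proposition 1:* Let $M>0$ and

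$$S_M(r,c):=\Phi_{\mathbf\Delta}(r,c)+\Phi_M(c,r)+\ell(r)+\ell(c).$$

Then $\max S_M=\log\mu(M)$. Every maximizer is the Perron flow of some $\Delta\in\mathbf\Delta$ with $\rho(M\Delta)=\mu(M)$.

*Proof:* Fix $\Delta\neq0$. Let $P$ and $R$ be feasible in the definitions of $\Phi_\Delta(r,c)$ and $\Phi_M(c,r)$, with finite objective values. Then $c_j=0$ whenever $\eta_j=0$, and we omit these indices. By (5), the matrices

$$P^\circ_{ij}=\frac{c_j\lambda_i\Delta_{ij}}{\eta_j},\qquad R^\circ_{ji}=\frac{r_i\eta_jM_{ji}}{\rho\lambda_i}$$

have total mass one. The two objectives and $\ell(r)+\ell(c)$ sum to

$$\log\rho-\mathrm{KL}(P\|P^\circ)-\mathrm{KL}(R\|R^\circ).$$

This is at most $\log\rho$, with equality exactly when $P=P^\circ$ and $R=R^\circ$. By the marginal constraints, equality is possible exactly when $\tilde y=(r_i/\lambda_i)_i$ satisfies $\Delta M\tilde y=\rho\tilde y$ and $c=\eta\circ M\tilde y/\rho$. These conditions describe the Perron flow. Now maximize over $\Delta$. ■

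The next fact is familiar in statistical mechanics; compare [15].

*Proposition 2:* Let $S\not\equiv-\infty$ be an upper semicontinuous function from a compact convex subset of $\mathbb R^n$ to $[-\infty,\infty)$. If $S+L$ has a unique maximizer for every linear function $L$, then $S$ is concave.

*Proof:* Let $\hat S$ be the concave envelope of $S$, and let $w$ lie in the relative interior of its domain. By Carathéodory's theorem and compactness, $w=\sum t_kw_k$ and $\hat S(w)=\sum t_kS(w_k)$ for some positive weights summing to one. If $-L$ is a supergradient of $\hat S$ at $w$, every $w_k$ maximizes $S+L$. Hence all $w_k$ equal $w$, and $S(w)=\hat S(w)$. Approach any other point of the domain along a segment from the relative interior. Upper semicontinuity of $S$ and concavity of $\hat S$ give $S\ge\hat S$ there too. ■

### D. Two results from the literature

For a random variable $X$, write $U_X(s):=\mathbb E(X-s)_+$.

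*Proposition 3 ([18]):* If $X$ and $\omega$ are finitely supported, have the same mean, and satisfy $U_X\le U_\omega$, they can be coupled so that $\mathbb E[\omega\mid X]=X$.

*Proposition 4 ([19]):* For some $\epsilon_0>0$, the following is NP-hard. Given an integer $K$ and a graph with $n$ vertices and degrees at most three, distinguish a maximum cut of size at most $K$ from one of size at least $K+\epsilon_0n$.

## IV. The dichotomy and the convex case

We can now state the main result.

**Theorem 5:** Fix a library and let Assumption 1 hold.

1. Given $p\in[1,\infty]$, we have $\mu(M)=\bar\mu_p(M)$ for all structures and all $M\ge0$ if and only if every type is $p$-Hölder. In that case, minimizing $\mu(M(u))$ is equivalent to minimizing $J_p(M(u),\alpha,\beta)$, which is jointly convex in $(u,\alpha,\beta)$ on the set where $A(u)$ is Hurwitz.
2. If such a $p$ exists and the types are semialgebraic sets defined over $\mathbb Q$, then $\mu(M)$ can be computed within a factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$.
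3. If no such $p$ exists, then for some $\epsilon>0$ it is NP-hard to distinguish $\mu(M)\ge1$ from $\mu(M)\le1-\epsilon$. It is also NP-hard to approximate the worst-case $\mathcal H_\infty$ norm of (1) within any constant factor, even if $u$ is fixed, $d$ and $z$ are scalar, and robust stability is guaranteed.

Part 3 is proved in Section V.

*Proof of part 1:* Suppose that $\mu=\bar\mu_p$. Taking one block and $M=v\lambda^T$ gives

$$h(\lambda,v)=\inf_{\alpha,\beta}\ \|e^{-\alpha}\lambda\|_q\,\|e^{\beta}v\|_p\,\max_{\Delta\in\mathcal K}\|e^\alpha\Delta e^{-\beta}\|_p.$$

Each function under the infimum satisfies (3), by Hölder's inequality in $\mathbb R^2$. So does the infimum.

Conversely, let every type be $p$-Hölder. Since $\bar\mu_p$ is monotone and $\mu$ is continuous, it suffices to prove $\bar\mu_p(M)\le\mu(M)$ for $M>0$. Let $\Delta^*$ maximize $\rho(M\Delta)$ over the convex hull of $\mathbf\Delta$, and scale $M$ so that the maximum is one. Take the vectors (5) of $\Delta^*$ and its Perron flow $(r,c)$. Differentiating the simple eigenvalue gives $\lambda^T(\Delta-\Delta^*)v\le0$ for all $\Delta\in\mathbf\Delta$. Thus $\Delta^*$ attains $h(\lambda,v)$, where $h$ now refers to the whole structure.

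Let $1<p<\infty$. For each $\Delta$ in the convex hull that attains $h(\lambda,v)$, the smooth function $(s^{1/q})^T\Delta\,t^{1/p}$ touches the concave function $H$ from below at $(\lambda^q,v^p)$. Its gradient therefore equals every supergradient of $H$ at that point. In particular, all such $\Delta$ satisfy $\Delta v=y$. One of them belongs to $\mathbf\Delta$, so $\mu(M)=1$.

The supergradient inequality reads

$$\tilde\lambda^T\Delta\tilde v\le\frac1q\sum_i r_i\Big(\frac{\tilde\lambda_i}{\lambda_i}\Big)^q+\frac1p\sum_jc_j\Big(\frac{\tilde v_j}{v_j}\Big)^p \tag{6}$$

for all $\Delta\in\mathbf\Delta$ and $\tilde\lambda,\tilde v\ge0$. No row or column vanishes identically, so (6) forces $r,c>0$. Choose

$$e^{\alpha_i}=\frac{\lambda_i}{r_i^{1/q}}=\frac{r_i^{1/p}}{y_i},\qquad e^{\beta_j}=\frac{c_j^{1/p}}{v_j}.$$

Then (6) gives $\|e^\alpha\Delta e^{-\beta}\|_p\le1$. For $\tilde y\ge0$, Jensen's inequality gives, as in Schur's test,

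$$\sum_jc_j\Big(\frac{(M\tilde y)_j}{v_j}\Big)^p\le\sum_{i,j}\eta_jM_{ji}y_i\Big(\frac{\tilde y_i}{y_i}\Big)^p=\sum_ir_i\Big(\frac{\tilde y_i}{y_i}\Big)^p.$$

Hence $\|e^\beta Me^{-\alpha}\|_p\le1$, and $\bar\mu_p(M)\le1$.

Let $p=\infty$. Since $\lambda>0$, the vector $y$ is the greatest element of $\mathbf\Delta v$. Again $\mu(M)=1$, and the scalings $e^{\alpha_i}=1/y_i$, $e^{\beta_j}=1/v_j$ make both norms at most one. The case $p=1$ follows by transposition.

Finally, the doses for which $A(u)$ is Hurwitz form a convex set [20]. On this set, each entry of $M(u)$ is log-convex or identically zero [8, proof of Theorem 6]. The norm of a nonnegative matrix is a maximum of nonnegative combinations of its entries. Sums, products and maxima preserve log-convexity, so $J_p(M(u),\alpha,\beta)$ is convex. ■

*Proof of part 2:* Let $n$ bound the dimensions of $M$. Fix a matrix of maximal support in the convex hull of each type, and assemble these into a block diagonal $\Delta_0$. If $M\Delta_0$ is nilpotent, which is a property of its graph, then $\mu(M)=0$. Otherwise $\mu(M)=\bar\mu_p(M)\ge\rho(M\Delta_0)$ is at least a fixed multiple of the smallest positive entry of $M$. By the bound [21]

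$$|\rho(X)-\rho(Y)|\le(\|X\|_2+\|Y\|_2)^{1-1/n}\|X-Y\|_2^{1/n},$$

we can add a positive number of polynomial bit size to every entry of $M$ while changing $\mu$ by a factor of at most $1+\epsilon$. So assume $M>0$.

By the proof of part 1, there are optimal scalings for which the entries of $e^\beta Me^{-\alpha}$ are at most $\mu(M)$ and those of $e^\alpha\Delta_0e^{-\beta}$ are at most one. Shift $\alpha$ and $\beta$ by a common constant so that $\max_j\beta_j=0$. Since $\Delta_0$ has no zero row or column, these inequalities confine $(\alpha,\beta)$ to a box of polynomial radius.

Write each norm in (2) as a maximum over pairs of nonnegative unit vectors. Then $\log J_p$ is a maximum of convex functions of $(\alpha,\beta)$ whose gradients have $\ell_1$ norm at most four. Near-maximizers give approximate values and subgradients, and they can be found to any inverse polynomial accuracy as follows.

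- For $M$, the problem is a concave maximization over simplices in the variables $(s,t)$ of Section III-B; see also [22].
- For a scaled block, normalize so that its largest possible entry is of order one. Then enumerate grids of unit vectors and of matrices. The dimension is fixed, so the grids have polynomial size, and whether a cell meets the scaled type is decidable in polynomial time [23].

The projected subgradient method now minimizes $\log J_p$ within $\epsilon$ in polynomial time. If $p$ is irrational, use a rational grid of exponents in a fixed neighborhood of $p$ and return the smallest value. Every exponent gives an upper bound on $\mu$, and changing $1/p$ by $\delta$ changes $J_p$ by a factor of at most $n^{2\delta}$. Rescaling $\epsilon$ completes the proof. ■

*Remark 1:* Robust performance is treated as in [8], by adding a block of nonnegative $\ell_p$ contractions. This type is $p$-Hölder (Section VI-A). The resulting test bounds the $\ell_p$ norm of the DC gain from $d$ to $z$, which is the $\mathcal H_\infty$ norm if $p=2$ or if $d$ and $z$ are scalar.

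## V. Hardness in the absence of a common exponent

Throughout this section, no exponent $p$ works for all types. We first find a plant whose entropy $S_M$ is not concave. This yields two competing worst cases, which we use to encode the two sides of a cut.

### A. A plant with nonconcave entropy

*Proposition 6:* There are a structure and a matrix $M>0$ for which $S_M$ is not concave.

*Proof:* For $M=\mathbf 1\mathbf 1^T$ we have $\Phi_M(c,r)=-\ell(c)-\ell(r)$, so $S_M=\Phi_{\mathbf\Delta}$. We may therefore assume that $\Phi_{\mathcal K}$ is concave for every type.

*Step 1: for each $\theta\in[0,1]$, the function*

$$F_\theta(r,c):=\Phi_{\mathcal K}(r,c)+(1-\theta)\ell(r)+\theta\ell(c)$$

*is nonconcave for some type.* It suffices to show that concavity implies (3) with $p=1/\theta$. For $0<\theta<1$ and $s,t>0$, (4) gives

$$\log H(s,t)=\max_{(r,c)}\Big[F_\theta(r,c)+(1-\theta)\sum_i r_i\log\frac{s_i}{r_i}+\theta\sum_jc_j\log\frac{t_j}{c_j}\Big].$$

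If $F_\theta$ is concave, the bracket is jointly concave in $(r,c,s,t)$. Then $H$ is log-concave and homogeneous of degree one, hence concave. This extends to the boundary by continuity. For $\theta=0$, the same argument with $v$ fixed shows that $h(\cdot,v)$ is concave, hence additive. The case $\theta=1$ is symmetric.

*Step 2: a local form of nonconcavity.* Consider a structure, a flow $(r,c)$ at which $\Phi_{\mathbf\Delta}$ is finite, and vectors $\xi,\zeta$ with $r^T\xi=c^T\zeta=0$. Put $r_\tau=r\circ(\mathbf 1+\tau\xi)$ and $c_\tau=c\circ(\mathbf 1+\tau\zeta)$. We call these data a *move* of cost $Q$ if, for some real $f$,

$$\Phi_{\mathbf\Delta}(r_\tau,c_\tau)\ge\Phi_{\mathbf\Delta}(r,c)+f\tau-\tfrac12Q\tau^2+o(\tau^2)\qquad(\tau\to0). \tag{7}$$

Its variances are $V=\sum r_i\xi_i^2$ and $W=\sum c_j\zeta_j^2$. They are the second derivatives of $\ell(r_\tau)$ and $\ell(c_\tau)$ at zero.

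Fix $\theta$. By Step 1, for some type there is a segment of flows, parametrized by $\tau\in[0,1]$, on which $F_\theta$ falls below its chord. Concavity and upper semicontinuity of $\Phi_{\mathcal K}$ make $F_\theta$ finite and continuous on this segment. For small $\kappa>0$, the function $F_\theta-\text{chord}+\kappa\tau(1-\tau)$ has an interior minimum. There, $F_\theta$ is touched from below by a parabola with second derivative $2\kappa$. A coordinate that vanishes at an interior point vanishes on the whole segment, so the segment can be written as $(r_\tau,c_\tau)$ around that point. We obtain a move with

$$(1-\theta)(V-Q)+\theta(W-Q)=2\kappa>0. \tag{8}$$

*Step 3: combining moves.* Take finitely many moves, positive weights $w_k$ summing to one, and shifts $a_k$ with $\sum w_ka_k=0$. Join their structures block diagonally. On the $k$th part, use the flow $w_k(r^k,c^k)$ and the directions $\xi^k+a_k\mathbf 1$ and $\zeta^k+a_k\mathbf 1$. With $m_k=w_k(1+\tau a_k)$ and $\tau_k=\tau/(1+\tau a_k)$, the left side of (7) equals

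$$\sum_k m_k\big[\Phi_{\mathbf\Delta^k}(r^k_{\tau_k},c^k_{\tau_k})-\log m_k\big].$$

Expanding, and using $m_k\tau_k=w_k\tau$, we obtain a move with

$$(Q,V,W)=\sum_kw_k\,(Q_k+a_k^2,\ V_k+a_k^2,\ W_k+a_k^2). \tag{9}$$

The points $(V-Q,W-Q)$ of all moves thus form a convex subset of $\mathbb R^2$. If it missed the open positive quadrant, a separating line would contradict (8) for some $\theta$. Hence some move has $Q<\min(V,W)$.

*Step 4: adding noise.* Regard $\xi$ and $\zeta$ as centered random variables, with indices $i\sim r$ and $j\sim c$. Assume $V\ge W$; otherwise exchange their roles in this step. A bounded centered variable satisfies

$$\int\big(U_X(s)-(-s)_+\big)\,ds=\tfrac12\mathbb EX^2. \tag{10}$$

So $\phi:=U_\zeta-U_\xi$ is continuous, has compact support, and has integral $(W-V)/2\le0$.

Apply Step 3 to copies of this one move. This adds an independent centered variable $a$ to both $\xi$ and $\zeta$, and replaces $\phi(s)$ by $\mathbb E\phi(s-a)$. By (9), it leaves $W-Q>0$ unchanged.

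If $a$ is uniform on $[-T,T]$, then $\mathbb E\phi(s-a)$ is nonpositive outside two intervals of fixed length, and is $O(1/T)$ on them. The integral of its positive part is therefore $O(1/T)$. Take $T$ large, and approximate the uniform law by a fine symmetric grid. We obtain a move with

$$2\int(U_\zeta-U_\xi)_+\,ds<W-Q.$$

The function $\max(U_\xi,U_\zeta)$ is convex and piecewise linear. It equals $-s$ near $-\infty$ and zero near $+\infty$. It is therefore $U_\omega$ for a finitely supported centered variable $\omega$, and (10) gives

$$\mathbb E\omega^2<V+W-Q. \tag{11}$$

*Step 5: the plant.* By Proposition 3, we can couple $\omega$ with $i$ and with $j$ so that $\mathbb E[\omega\mid i]=\xi_i$ and $\mathbb E[\omega\mid j]=\zeta_j$. Take $i$ and $j$ conditionally independent given $\omega$. Let $M_{ji}$ be the probability of $(i,j)$, and let $\omega_{ji}=\mathbb E[\omega\mid i,j]$.

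For small $\tau$, the matrix with entries $M_{ji}(1+\tau\omega_{ji})$ is nonnegative and has marginals $c_\tau$ and $r_\tau$. Hence

$$\Phi_M(c_\tau,r_\tau)\ge-\sum_{i,j} M_{ji}(1+\tau\omega_{ji})\log(1+\tau\omega_{ji})\ge-\tfrac12\tau^2\,\mathbb E\omega^2+o(\tau^2).$$

Also $\Phi_M(c,r)=0$, because $M$ is feasible and $\Phi_M\le\log(\mathbf 1^TM\mathbf 1)=0$. With (7), this gives

$$S_M(r_\tau,c_\tau)+S_M(r_{-\tau},c_{-\tau})-2S_M(r,c)\ge(V+W-Q-\mathbb E\omega^2)\tau^2+o(\tau^2).$$

By (11), we can fix $\tau$ for which the left side is positive. Now add $\delta>0$ to every entry of $M$. The first two terms do not decrease, and $S_M(r,c)$ increases by $O(\delta)$, again because $\Phi_M\le\log(\mathbf 1^TM\mathbf 1)$. For small $\delta$, concavity still fails. ■

### B. Competing worst cases

A *network* is a set of matrices

$$\{N_{22}+N_{21}\Delta(I-M\Delta)^{-1}N_{12}:\Delta\in\mathbf\Delta\}, \tag{12}$$

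where the constant matrices are nonnegative and $\mu(M)<1$. An acyclic interconnection of independent networks through nonnegative matrices is again a network, since the resulting $M$ is block triangular.

A *column tie* is a network $\mathcal Y$ of column vectors, together with $g>0$, such that $g^Ty$ has two distinct maximizers in $\mathcal Y$. A *row tie* is a network $\mathcal R$ of row vectors, together with $b>0$, such that $\eta^Tb$ has two distinct maximizers $\eta^T\in\mathcal R$.

*Proposition 7:* There is a column tie or a row tie.

*Proof:* By Propositions 2 and 6, some function $S_M+\alpha^Tr+\beta^Tc$ with $M>0$ has two maximizers. This function equals $S_{e^\beta Me^\alpha}$. Rename and rescale the matrix. By Proposition 1, we then have $M>0$ with $\mu(M)=1$, and two worst cases with different Perron flows.

Choose $\delta>0$ with $M':=M-\delta\mathbf 1\mathbf 1^T\ge0$. Then $\mu(M')<1$. For $\Delta\in\mathbf\Delta$, put

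$$G=\delta\Delta(I-M'\Delta)^{-1},\qquad y=G\mathbf 1,\qquad\eta=G^T\mathbf 1,\qquad\gamma=\mathbf 1^TG\mathbf 1.$$

Direct substitution gives

$$\Delta My=y+\delta(\gamma-1)\Delta\mathbf 1,\qquad \Delta^TM^T\eta=\eta+\delta(\gamma-1)\Delta^T\mathbf 1.$$

For $\Delta\ne0$, multiply the first identity by the positive vector $\lambda^T$ of (5). It follows that $\gamma-1$ has the sign of $\rho(M\Delta)-1$.

Both worst cases therefore attain the maximal value $\gamma=1$, and for them $y$ and $\eta$ are the vectors of (5). These two vectors determine the Perron flow, so the two worst cases differ in $y$ or in $\eta$. Thus $\{G\mathbf 1\}$ or $\{\mathbf 1^TG\}$ is a tie, with weight vector $\mathbf 1$. ■

One kind of tie does not imply hardness, since independent rows already produce row ties. The failure of the exponents $1$ and $\infty$ supplies the other kind.

*Proposition 8:* There are both a column tie and a row tie.

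*Proof:* By Proposition 7 and transposition, we may assume that there is a row tie $(\mathcal R,b)$. Let two of its maximizers differ in coordinate $j$. Suppose that there is no column tie.

Some type $\mathcal K$ is not $\infty$-Hölder, so some network $\mathcal Y=\mathcal Kv$ has no greatest element. Let $y^0$ be the unique maximizer of $\mathbf 1^Ty$ on $\mathcal Y$, and choose $i$ with $y_i^0<\max_{\mathcal Y}y_i$. The convex function

$$\psi(\gamma):=\max_{y\in\mathcal Y}\,(\mathbf 1^Ty+\gamma y_i)$$

has at most countably many maximal nondegenerate intervals on which it is affine. Choose $\sigma\in(y_i^0,\max_{\mathcal Y}y_i)$ that is not the slope on any of them.

For $0<\delta<b_j/\sigma$, the column vectors

$$\begin{bmatrix}y\\ \eta^T\big(b+\delta(y_i-\sigma)e_j\big)\end{bmatrix},\qquad y\in\mathcal Y,\quad \eta^T\in\mathcal R,$$

form a network. Give it the weights $(\mathbf 1+\gamma e_i,\ \varepsilon)$, with $\gamma\ge0$ and $\varepsilon>0$. Its maximizer is unique, hence continuous in $(\gamma,\varepsilon)$. It has $y_i<\sigma$ when $\gamma=0$ and $\varepsilon$ is small, and $y_i>\sigma$ when $\gamma$ is large. So for some parameters its first component $y^*$ has $y_i^*=\sigma$.

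At $y^*$, each of the two tied rows $\eta^T$ is optimal. Holding this row fixed shows that $y^*$ maximizes $\mathbf 1^Ty+(\gamma+\varepsilon\delta\eta_j)y_i$. This holds for two different values of $\eta_j$, so $\psi$ is affine with slope $\sigma$ on a nondegenerate interval. This contradicts the choice of $\sigma$. ■

### C. Reduction from maximum cut

*Proof of Theorem 5, part 3:* Fix a column tie $(\mathcal Y,g)$ and a coordinate $i$ that varies among its maximizers. Let $t(y)$ be the increasing affine function of $y_i$ whose extreme values on the maximizers are $-1$ and $1$. Write $g^*=\max_{\mathcal Y}g^Ty$.

Fix also a row tie $(\mathcal R,b)$, with maximum $b^*$. Choose a coordinate $j$ whose extreme values on its maximizers are $\nu\pm\kappa$, with $\kappa>0$.

Take a graph as in Proposition 4, and orient its edge set $E$ arbitrarily. Each vertex $k$ receives an independent copy of $\mathcal Y$, driven by a common unit input. Call its output $y^k$, and let $t_k=t(y^k)$. Each edge $kl$ receives an independent copy $\eta_{kl}^T\in\mathcal R$, with input

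$$w_{kl}=b+\delta t_ke_j+\delta t_l\,(b/b_j-e_j).$$

Let $L_{kl}=t_lb^*/b_j+\nu(t_k-t_l)$, and define the scalar output

$$z=\sum_kg^Ty^k+\sum_{kl\in E}\big(\eta_{kl}^Tw_{kl}+1-\delta L_{kl}\big).$$

We have $b,g>0$ and $b/b_j-e_j\ge0$, and the degrees are bounded. Hence all interconnection coefficients are nonnegative when $\delta>0$ is small, independently of the graph. So $z$ ranges over a scalar network.

The directional derivative of a support function is the support function of the maximizing face. Uniformly in the bounded variables $t_k,t_l$, we therefore have

$$\max_{\eta^T\in\mathcal R}\eta^Tw_{kl}=b^*+\delta L_{kl}+\delta\kappa|t_k-t_l|+o(\delta).$$

With $C=ng^*+|E|(b^*+1)$, it follows that

$$\max z=C+\max_{y^1,\dots,y^n}\Big[\delta\kappa\sum_{kl\in E}|t_k-t_l|-\sum_k(g^*-g^Ty^k)\Big]+o(\delta)\,n.$$

Let $\mathrm{cut}$ be the size of a maximum cut. Tied maximizers with $t_k=\pm1$ make the bracket equal to $2\delta\kappa\,\mathrm{cut}$. Conversely, clipping each $t_k$ to $[-1,1]$ and using convexity gives

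$$\sum_{kl\in E}|t_k-t_l|\le2\,\mathrm{cut}+3\sum_k(|t_k|-1)_+.$$

Since $\mathcal Y$ is compact and $|t|\le1$ on its maximizers,

$$\max_{y\in\mathcal Y}\big[3\delta\kappa(|t(y)|-1)_+-(g^*-g^Ty)\big]=o(\delta).$$

Thus, uniformly over all graphs,

$$\max z=C+2\delta\kappa\,\mathrm{cut}+o(\delta)\,n. \tag{13}$$

Fix $\delta$ small. In the two cases of Proposition 4, $\max z$ then lies on opposite sides of $\gamma:=C+2\delta\kappa(K+\epsilon_0n/2)$, at distance at least a fixed multiple of $n$.

The construction uses a finite list of real constants that does not depend on the graph. Each of the $O(n)$ terms of $z$ is continuous in these constants, uniformly in the uncertainty. We can therefore replace them, and the constants in $\gamma$, by fixed nonnegative rationals while preserving the gap. For the same reason, the gap and the stability of the internal loops survive when all blocks are multiplied by $1/(1-\epsilon)$, for a fixed small $\epsilon>0$.

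Write the network in the form (12). If $\gamma\le N_{22}$, the graph is in the large-cut case. Otherwise put

$$\tilde M=M+\frac{N_{12}N_{21}}{\gamma-N_{22}}.$$

When $\rho(M\Delta)<1$, the Schur complement criterion for M-matrices [17] shows that $\rho(\tilde M\Delta)<1$ if and only if $z<\gamma$. So $\mu(\tilde M)\ge1$ in the large-cut case, and $\mu(\tilde M)\le1-\epsilon$ in the other. This proves the first claim.

Since $\max z=\Theta(n)$, the two cases differ by a fixed ratio greater than one. A series connection of independent copies raises this ratio to any fixed power. Finally, (12) is the DC gain of

$$\dot x_1=-x_1+M\Delta x_1+N_{12}d,\qquad \dot x_2=-x_2+N_{21}\Delta x_1+N_{22}d,\qquad z=x_2.$$

This is a robustly stable positive system of the form (1). Its impulse response is nonnegative, so its $\mathcal H_\infty$ norm equals its DC gain. This proves the second claim. ■

## VI. Examples

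### A. Norm balls, rows and columns

Consider the nonnegative matrices of a fixed size, at least $2\times2$, with $\|\Delta v\|_{p_2}\le\|v\|_{p_1}$ for all $v$. Here $h(\lambda,v)=\|\lambda\|_{q_2}\|v\|_{p_1}$, where $q_2$ is conjugate to $p_2$. This type is $p$-Hölder exactly when $p_1\le p\le p_2$.

Sufficiency follows from Hölder's inequality and from Minkowski's inequality

$$\|v\|_{p_1}\oplus_p\|v'\|_{p_1}\le\|v\oplus_pv'\|_{p_1},$$

together with its analogue for $\lambda$. For necessity, take $\lambda=\lambda'$, $v=e_1$ and $v'=e_2$ in (3). This gives $2\le2^{1/q+1/p_1}$, so $p_1\le p$. Transposition gives $p\le p_2$.

The case $p_1=p_2=2$ recovers exactness for the full blocks of [2], [8]. Any one induced $\ell_p$ norm gives an exact test, but a library containing $2\times2$ balls of two different induced $\ell_p$ norms is NP-hard.

Types with independent rows are $\infty$-Hölder, and types with independent columns are $1$-Hölder. These are the classes of [5], [6].

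### B. Correlated drug efficacies and repeated blocks

If a type of diagonal matrices is $p$-Hölder, repeated use of (3) on the pairs $(e_i,e_i)$ gives

$$\sum_i\max_{\Delta\in\mathcal K}\Delta_{ii}\le\max_{\Delta\in\mathcal K}\sum_i\Delta_{ii}.$$

So the type has a greatest element. Every other diagonal type is NP-hard, which has two consequences.

*Corollary 9:* Each of the following is NP-hard to approximate within some constant factor greater than one.

1. The infimal dose $u>0$ that makes $A-uD$ Hurwitz for all admissible $D$. Here $A\ge0$ is the input, and the blocks of $D$ range independently over any fixed nonempty compact set $\mathcal D$ of positive definite diagonal matrices without a least element.
2. The structured singular value of a nonnegative matrix with respect to independent blocks $\mathrm{diag}(\Delta_k,\Delta_k)$, where $\Delta_k$ is $2\times2$ and $\|\Delta_k\|_2\le1$. The $\Delta_k$ may be taken nonnegative, real or complex.

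*Proof:* In the first case, the infimal dose is $\max_D\rho(AD^{-1})$, and the diagonal type $\mathcal D^{-1}$ has no greatest element.

In the second case, connect the plant only to the $(1,1)$ entry of the first copy and the $(1,2)$ entry of the second. The block then acts as $\mathrm{diag}(\delta_1,\delta_2)$ with $|\delta_1|^2+|\delta_2|^2\le1$. Since $\rho(M\Delta)\le\rho(M|\Delta|)$, we may take $\delta_1,\delta_2\ge0$. This diagonal type has no greatest element. ■

### C. A sharp threshold

Theorem 5 also gives tractable types that are neither induced-norm balls nor products of rows or columns. Consider two mutants with correlated uncertain replication rates and a known coupling $a\ge0$:

$$\mathcal K_a=\left\{\begin{bmatrix}\delta_1&a\\a&\delta_2\end{bmatrix}:\ \delta_1,\delta_2\ge0,\ \delta_1^2+\delta_2^2\le1\right\}.$$

*Corollary 10:* For the library $\{\mathcal K_a\}$, we have $\mu=\bar\mu_2$ if $a\ge1/\sqrt2$. If $a<1/\sqrt2$, the hardness conclusions of Theorem 5 hold.

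*Proof:* We have

$$h(\lambda,v)=(\lambda_1^2v_1^2+\lambda_2^2v_2^2)^{1/2}+a(\lambda_1v_2+\lambda_2v_1).$$

This is additive in neither argument, which excludes $p=1$ and $p=\infty$. For other $p$, along the line $s=t=(1+\tau,1-\tau)$,

$$H=\sqrt2+2a+\Big(\frac1{\sqrt2}-\frac{4a}{pq}\Big)\tau^2+o(\tau^2).$$

Since $pq\ge4$, no exponent works when $a<1/\sqrt2$.

Now let $p=2$ and $s,t>0$. Put $P_i=\sqrt{s_it_i}$ and $R=(P_1^2+P_2^2)^{1/2}$. Move along an arbitrary line $s_i(1+2\tau\xi_i)$, $t_j(1+2\tau\zeta_j)$, and let $X=\xi_1-\zeta_2$ and $Y=\zeta_1-\xi_2$. At $\tau=0$,

$$\ddot H=\frac{P_1^2P_2^2}{R^3}(X+Y)^2-\frac1R\sum_{i=1}^2P_i^2(\xi_i-\zeta_i)^2-a\big(\sqrt{s_1t_2}\,X^2+\sqrt{s_2t_1}\,Y^2\big).$$

By the Cauchy–Schwarz inequality, the sum over $i$ is at least $P_1^2P_2^2(X-Y)^2/R^2$. Using $R^2\ge2P_1P_2$, and the arithmetic–geometric mean inequality on the last term, we obtain

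$$\ddot H\le(\sqrt2-2a)\sqrt{P_1P_2}\,|XY|.$$

So $H$ is concave when $a\ge1/\sqrt2$. ■

## VII. Conclusion and Outlook

For independent constant blocks drawn from a finite library of compact nonnegative types, a common Hölder exponent separates exact convex robust design from NP-hard analysis. The condition is checked on each type alone and does not involve the plant.

Two questions remain open. The first concerns signed uncertainty sets whose worst case need not be nonnegative. The second concerns $\mathcal H_\infty$ performance with vector inputs and outputs, for libraries that have a common exponent but are not $2$-Hölder.
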